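# The exact error of rank aggregation under continual drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population casts one noisy ranking of $n$ items per time step while its consensus keeps changing. Votes follow a Mallows model with concentration $\theta\le1$, and each adjacent pair of the consensus is swapped at rate $\alpha$. We determine the smallest achievable Kendall error for the current consensus, up to universal constants, for all $n,\theta,\alpha$. When the error per item is large, but small compared with that of a single vote, we determine it exactly: it is $(0.8830\ldots+o(1))\,n\,\alpha^{1/4}\theta^{-1/2}$. The lower bound holds for rules with unlimited memory and time. A two-stage Borda rule that stores $2n$ numbers attains it. In the same range we find the optimal forgetting factor of exponentially weighted Borda, and show that its error exceeds the optimum by at most 7.5%.

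## 1 INTRODUCTION

Rank aggregation turns many rankings into a consensus. When the rankings arrive as a stream and opinion drifts, old votes reduce the noise but describe an outdated consensus. Irurozki, Pérez, Lobo and Del Ser [15] formalized this tension with the evolving Mallows model. They proposed *unbalanced Borda* (uBorda), which gives weight $\rho^t$ to a vote of age $t$, and studied its recovery from one adjacent swap.

**Motivation.** A deployed rule faces new drifts before it has recovered from earlier ones. Its quality is therefore measured by its steady-state error. The best possible rule maintains a posterior on $n!$ rankings and can use every pairwise comparison ever received. We ask what its error is, and how much is lost by keeping only a few scores per item.

**Contributions.** We write $\varpi=3.14159\ldots$, reserving $\pi$ for rankings. Let
$$s=(6\alpha)^{1/4}\theta^{-1/2},\qquad b=\min\{n,1/\theta\}.$$
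One vote misplaces an item by about $b$ ranks. Let $R^*$ be the smallest expected Kendall error of any rule.

- If $1\ll s\ll b$, then $R^*\sim ns/\sqrt\varpi$ (Theorem 9). A new rule, *local uBorda*, attains this value with $2n$ scores and $O(n\log n)$ time per vote (Theorem 6). To leading order, no rule based on the majority matrix, or on the entire history, does better.
- In this range we compute the error of uBorda and its best forgetting factor (Theorem 11). Its ratio to $R^*$ tends to $1$ if $\theta n\to0$ and to $\sqrt{\varpi/3}\approx1.023$ if $\theta n\to\infty$. Asymptotically it never exceeds $(4/3)^{1/4}\approx1.075$.
- For all parameters, $R^*$ has order $ns^4\log(e/s)$ if $s\le1$ and $n\min\{s,b\}$ if $s\ge1$. A tuned uBorda attains these orders (Theorem 12).

The noise level in the experiments of [15] corresponds to $\theta\asymp1/n$. At that level, the range $1\ll s\ll b$ covers all speeds strictly between one swap every $n$ votes and $n^3$ swaps per vote.

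**Related work.** The closest work is [15], which treats an isolated swap and gives no lower bound over all rules. Bayesian inference for time-varying Mallows models appears in [4], fast updates of aggregate rankings in [1], and rates for smoothly varying Bradley–Terry scores in [17]. Drift by random adjacent swaps comes from the literature on sorting evolving data [3, 5, 13, 2]. There an algorithm queries truthful comparisons, and the optimal error is known up to constant factors. Sharp filtering errors are known for fixed finite chains with rare jumps [19]. Posteriors of static one-dimensional matchings are studied in [12]. We know of no earlier sharp tracking error for a ranking of a growing number of items.

Our proofs use several existing ideas. The constant $s$ is the error of a scalar Kalman filter [16], and refining a pilot estimate is the classical one-step method of statistics. The link between information and filtering error goes back to Duncan [11]. Revealing a permutation in random order is Radhakrishnan's method [23], recently applied to adjacent transpositions by Defant [8]. Controlling block averages by entropy production comes from hydrodynamic limits [14].

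Section 2 sets up the model. Section 3 presents local uBorda, and Section 4 proves that it is optimal. Section 5 treats uBorda and the remaining parameters. Section 6 concludes.

## 2 PRELIMINARIES AND NOTATION

A ranking $\pi\in S_n$ gives item $i$ the rank $\pi(i)$. The Kendall distance $d$ counts discordant pairs. The Mallows model $MM(\pi,\theta)$ gives $\sigma$ a probability proportional to $e^{-\theta d(\sigma,\pi)}$. Throughout, $n\ge2$ and $0<\theta\le1$.

For $x\in\mathbb R^n$, let $\operatorname{rk}(x)$ be the ranking that sorts $x$ increasingly, with ties broken by label. For a random vector, put $\|x\|_p=(\mathbb E\,\frac1n\sum_i|x(i)|^p)^{1/p}$. Logarithms are natural, $H$ is entropy, and $\Phi$ is the standard normal distribution function. Constants $c,C>0$ never depend on $n,\theta,\alpha$.

We use two classical relations:
$$d(\pi,\pi')\le\sum_i|\pi(i)-\pi'(i)|,\qquad \sum_{\{i,j\}\text{ discordant}}|\pi(i)-\pi(j)|=\frac12\sum_i(\pi(i)-\pi'(i))^2. \tag{1}$$
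The first is from [9]. For the second, expand the difference in $\sum_i\pi(i)(\pi(i)-\pi'(i))$ using $\pi(i)=\frac{n+1}2+\frac12\sum_j\operatorname{sgn}(\pi(i)-\pi(j))$. Also, for increasing $m$ and $p\ge1$, the rearrangement inequality gives
$$\|x-m\circ\operatorname{rk}(x)\|_p\le\|x-m\circ\pi\|_p. \tag{2}$$

### 2.1 Modeling continual drift

Each $k\in\{1,\dots,n-1\}$ has an independent Poisson clock of rate $\alpha$. When it rings, the items of ranks $k$ and $k+1$ are exchanged. This defines a stationary, reversible process $(\pi_t)_{t\in\mathbb R}$, the *hidden path*. Time runs forward. Given the hidden path, the votes $\sigma_t\sim MM(\pi_t,\theta)$, $t\in\mathbb Z$, are independent. Define
$$R^*=\inf\mathbb E\,d(\hat\pi,\pi_0),$$
where the infimum is over all rankings $\hat\pi$ computed from $(\sigma_t)_{t\le0}$.

Set $\eta=\theta\sqrt{2\alpha/3}$, so that
$$2\alpha/\eta=3\eta/\theta^2=s^2.$$
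The *diffusive regime* is any sequence of parameters with $s\to\infty$ and $s/b\to0$. In it, $n\to\infty$, $\theta\to0$ and $\eta\to0$. We call a rank *interior* if it is at distance at least $\sqrt{ns}$ from both $1$ and $n$.

**Lemma 1.** *Condition on $\pi_0$.*

*(a) The displacement $\pi_t(i)-\pi_0(i)$ has $L^p$ norm at most $C_p(1+\sqrt{\alpha|t|})$, and $L^1$ norm at most $2\alpha|t|$.*

*(b) In the diffusive regime, for two distinct items with interior ranks, the processes $(\pi_{u/\eta}(i)-\pi_0(i))/s$, $u\in\mathbb R$, converge to independent standard two-sided Brownian motions.*

*Proof.* One rank performs a reflected simple random walk. This is a 1-Lipschitz image of the walk on $\mathbb Z$ with total jump rate $2\alpha$, which gives (a).

For (b), the items avoid the ends on bounded $u$-intervals with probability tending to one, so we may work on $\mathbb Z$. The two ranks are martingales with unit jumps and predictable variation $2\alpha t$. Their covariation is $-\alpha A_t$, where $A_t$ is the time they have spent adjacent. Their distance minus $2\alpha A_t$ is a martingale. By (a), $\alpha\mathbb EA_t=O(s)=o(s^2)$ for $t=O(1/\eta)$. The martingale functional central limit theorem applies. Negative times follow by reversibility and the Markov property. ∎

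### 2.2 Properties of one vote

Let $\sigma\sim MM(\mathrm{id},\theta)$ and $X_k=\sigma(k)$. Write $m(k)=\mathbb EX_k$ and $\Delta_k=m(k+1)-m(k)$.

**Lemma 2.**

*(a) Exchanging the entries $X_k$ and $X_l$ changes the law of $\sigma$ by at most $2\theta|k-l|$ in total variation.*

*(b) $\mathbb E\operatorname{sgn}(X_k-X_l)=g(k-l)$ for an odd, $C\theta$-Lipschitz function $g$. For $k\ge1$,*
$$g(k)\asymp\min\{1,\theta k\},\qquad g(k)\le\tfrac\theta3\big(k+\tfrac12\big),\qquad \big|g(k)-\tfrac{\theta k}3\big|\le C(\theta+\theta^2k^2),$$
*and $1-g(k)\le Ce^{-c\theta k}$.*

*(c) $\Delta_k=\frac12(g(k)+g(n-k))=\tanh(\theta/2)\,\mathbb E|X_{k+1}-X_k|\asymp\theta b$.*

*(d) $\mathbb P(|X_k-k|\ge u)\le Ce^{-u/b}$.*

*(e) $\mathrm{KL}\big(MM(\pi,\theta)\,\|\,MM(\pi',\theta)\big)\le\frac{\theta^2}6\big(\sum_i(\pi(i)-\pi'(i))^2+d(\pi,\pi')\big)$.*

*Proof.* (a) The exchange alters the number of inversions by less than $2|k-l|$.

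(b) Mallows' formula for pairwise probabilities [21] reads
$$g(k)=(k+1)\coth\tfrac{\theta(k+1)}2-k\coth\tfrac{\theta k}2=\int_k^{k+1}G(\theta u/2)\,du,$$
where $G(x)=(x\coth x)'$. The function $G$ is Lipschitz and increases from $0$ to $1$, approaching $1$ exponentially fast. It satisfies $G(x)\le2x/3$ and $G(x)=2x/3+O(x^2)$. All the claims follow.

(c) The first equality follows from $m(k)=\frac{n+1}2+\frac12\sum_lg(k-l)$. For the second, pair the rankings that differ by exchanging $X_k$ and $X_{k+1}$. Their probabilities have ratio $e^{\theta}$.

(d) The bound $2e^{-\theta u}$ is Theorem 1.1 of [6], and $|X_k-k|<n$.

(e) The divergence equals $\theta\sum g(|\pi(i)-\pi(j)|)$, summed over discordant pairs. Apply (b) and (1). ∎

## 3 LOCAL UNBALANCED BORDA FOR STREAMING DATA

With $\lambda=1-\rho$, uBorda maintains $B_t=(1-\lambda)B_{t-1}+\lambda\sigma_t$ and outputs $\operatorname{rk}(B_t)$. Our rule uses this output to identify the close competitors of each item. It then runs uBorda again on the contests among those competitors.

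Let $L=\lceil s^{2/3}b^{1/3}\rceil$. In the diffusive regime, $s\ll L\ll b$ and $\theta L^2=o(s)$. Fix a partition of $[n]$ into intervals $I$ with lengths between $L$ and $2L$, and let $c_I$ be their midpoints.

**Local uBorda.** Maintain $B_t$ with $\lambda=\eta$. On receiving $\sigma_t$:

1. Form the *pilot* $\tilde\pi_t=\operatorname{rk}(B_{t-1})$ and the blocks $\mathcal B=\tilde\pi_t^{-1}(I)$.
2. For each item $i$ of the block $\mathcal B=\tilde\pi_t^{-1}(I)$, compute
$$z_t(i)=\frac1{|\mathcal B|}\sum_{j\in\mathcal B}\operatorname{sgn}(\sigma_t(i)-\sigma_t(j)),\qquad y_t(i)=c_I+\frac3\theta z_t(i).$$
3. Update $\hat B_t=(1-\eta)\hat B_{t-1}+\eta y_t$ and output $\hat\pi_t=\operatorname{rk}(\hat B_t)$.

The number $z_t(i)$ is an affine function of the rank of $i$ within its block. An update therefore takes $O(n\log n)$ time, and only $B_t$ and $\hat B_t$ are stored.

### 3.1 The pilot and the local votes

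**Lemma 3.** *Let $1\le s\le b$ and $\lambda\asymp\eta$. For fixed $p\ge2$, both $\|\operatorname{rk}(B_t)-\pi_t\|_p$ and $\|\operatorname{rk}(B_{t-1})-\pi_t\|_p$ are at most $Cs$.*

*Proof.* Write
$$B_0-m\circ\pi_0=\sum_{j\ge0}\lambda\rho^j(m\circ\pi_{-j}-m\circ\pi_0)+\sum_{j\ge0}\lambda\rho^j(\sigma_{-j}-m\circ\pi_{-j}). \tag{3}$$
By Lemmas 1(a) and 2(c), the first sum has norm at most $C\theta b(1+\sqrt{\alpha/\lambda})\le C\theta bs$. Given the hidden path, the second has independent centered terms. Lemma 2(d) and the Marcinkiewicz–Zygmund inequality bound its norm by $Cb\sqrt\lambda\le C\theta bs$. Since $\Delta_k\ge c\theta b$, (2) gives the first claim. The second follows because $\|\pi_t-\pi_{t-1}\|_p\le Cs$. ∎

The next lemma says that $y_t$ is a nearly unbiased measurement of $\pi_t$, with nearly uncorrelated coordinates of variance $3/\theta^2$. Let $\mathcal G_t$ be generated by the entire hidden path and the votes before time $t$.

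**Lemma 4.** *In the diffusive regime, $y_t=\pi_t+r_t+\varepsilon_t$, where $\|r_t\|_4=o(s)$, $\mathbb E[\varepsilon_t\mid\mathcal G_t]=0$ and $|\varepsilon_t(i)|\le6/\theta$. Moreover, there is a nonnegative vector $\chi_t$ with $\|\chi_t\|_1=o(1)$ such that, for all $i,j$,*
$$\mathbb E[\varepsilon_t(i)\varepsilon_t(j)\mid\mathcal G_t]=\frac3{\theta^2}\big(\mathbf 1_{i=j}+O(\chi_t(i))\big).$$

*Proof.* Drop the index $t$. Put $r=\mathbb E[y\mid\mathcal G]-\pi$ and $D=\pi-\tilde\pi$. For $i\in\mathcal B$, Lemma 2(b) gives
$$r(i)=-\frac1{|\mathcal B|}\sum_{j\in\mathcal B}D(j)+O\Big(1+\frac\theta{|\mathcal B|}\sum_{j\in\mathcal B}(\pi(i)-\pi(j))^2\Big).$$
Since $\|D\|_8\le Cs$, the last term has 4-norm $O(1+\theta L^2)=o(s)$. The block average of $D$ has 8-norm at most $Cs$ by Jensen's inequality. By interpolation, it suffices to show that its 1-norm is $o(s)$.

Let $\phi_I$ be the projection onto the interval $I$. Both $\pi$ and $\tilde\pi$ are permutations, so
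$$\sum_j\big[\phi_I(\pi(j))-\phi_I(\tilde\pi(j))\big]=0.$$
Subtract this from $\sum_{j\in\mathcal B}D(j)$. An item whose two ranks lie in a common interval then contributes nothing. Any other item, which we call *crossing*, contributes at most $2|D(j)|$ in absolute value over all $I$ together.

A crossing item either has $|D(j)|>\sqrt{sL}$ or has pilot rank within $\sqrt{sL}$ of an endpoint of its interval. The expected fraction of crossing items is thus $O(\sqrt{s/L})=o(1)$. Cauchy–Schwarz gives the required bound.

For the covariance, let $\chi(i)=1/L+\theta|\mathcal B|^{-1}\sum_{i'\in\mathcal B}|\pi(i)-\pi(i')|$. Then $\|\chi\|_1\le1/L+C\theta L=o(1)$. Exchanging two items $i,i'\in\mathcal B$ in the vote exchanges $z(i)$ and $z(i')$ and fixes the other coordinates of $z$. By Lemma 2(a), replacing $i$ by $i'$ therefore changes the conditional means of $z(i)$, $z(i)^2$ and $z(i)z(j)$, for $j\notin\{i,i'\}$, by $O(\theta|\pi(i)-\pi(i')|)$. Now average over $i'$, omitting $i'=j$ in the last case, and use the deterministic identities
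$$\sum_{i'\in\mathcal B}z(i')=0,\qquad\frac1{|\mathcal B|}\sum_{i'\in\mathcal B}z(i')^2=\frac{1-|\mathcal B|^{-2}}3.$$
The three conditional means are $0$, $1/3$ and $0$, up to $O(\chi(i))$. ∎

### 3.2 The error of local uBorda

We compare averages of local votes with a scalar Gaussian model. Let $\xi$ be a two-sided Brownian motion with $\xi_0=0$ and variance $2\alpha$ per unit time. Let $\zeta_t$ be independent $N(0,3/\theta^2)$ variables, independent of $\xi$. The lower bound will need averages that also include hidden rankings, so we allow these.

**Lemma 5.** *In the diffusive regime, let $x=\sum_{t\in\mathbb Z}(w_ty_t+w'_t\pi_t)$. Suppose the weights are deterministic, nonnegative and have total sum one, with $w_t\le C\eta e^{-\eta|t|}$ and $w'_t=0$ for $|t|>C/\eta$. Put*
$$v=\operatorname{Var}\sum_t\big(w_t(\xi_t+\zeta_t)+w'_t\xi_t\big).$$
*Then $\|x-\pi_0\|_4$ and $\|\operatorname{rk}(x)-\pi_0\|_4$ are $O(s)$. If $v\asymp s^2$, then also*
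$$\|x-\pi_0\|_2^2\sim\|\operatorname{rk}(x)-\pi_0\|_2^2\sim v,\qquad\mathbb E\,d(\operatorname{rk}(x),\pi_0)\sim n\sqrt{v/\varpi}.$$

*Proof.* **Moments.** We have
$$x-\pi_0=\sum_t(w_t+w'_t)(\pi_t-\pi_0)+\sum_tw_t\varepsilon_t+\sum_tw_tr_t.$$
The three terms have 4-norms $O(s)$, $O(\sqrt\eta/\theta)=O(s)$ and $o(s)$, by Lemma 1(a), Azuma's inequality and Lemma 4. The bound for $\operatorname{rk}(x)$ follows from (2).

**Pairs.** Pass to a subsequence on which $\sum_tw_t^2/\eta$ converges and the weights $w_t+w'_t$, viewed as a measure in the variable $\eta t$, converge weakly. Let $E_k=x(\pi_0^{-1}(k))-k$. Fix $M$, and independently draw $(k,l)$ uniformly among the pairs with $0<|k-l|\le Ms$. Each value of $k$ or $l$ has probability $O(1/n)$, and both are interior with probability $1-o(1)$.

Given $(k,l)$ and the hidden path, the two relevant coordinates of $\sum w_t\varepsilon_t$ are sums of martingale differences of size $O(\eta/\theta)=o(s)$. By Lemma 4, their predictable covariance matrix is $3\theta^{-2}\sum_tw_t^2$ times the identity, up to an error that is $o(s^2)$ in mean. The martingale central limit theorem makes them asymptotically Gaussian and independent of the path and of $(k,l)$. Lemma 1(b) handles the drift term. Hence
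$$\big((l-k)/s,\ E_k/\sqrt v,\ E_l/\sqrt v\big)\ \Rightarrow\ \mathrm{Unif}[-M,M]\otimes N(0,1)\otimes N(0,1). \tag{4}$$
With the fourth moment bound, this gives $\|x-\pi_0\|_2^2\sim v$.

**Kendall error.** By (4), the pairs at distance at most $Ms$ in $\pi_0$ contribute
$$n\int_0^{Ms}\Phi(-u/\sqrt{2v})\,du+o(ns)$$
expected discordances. By (1), all other pairs contribute at most $Cns/M$. The integral over $[0,\infty)$ equals $\sqrt{v/\varpi}$. Let $M\to\infty$.

**Sorting moves the scores by $o(s)$.** Let $F(u)=\sum_k(\mathbf 1_{k+E_k\le u}-\mathbf 1_{k\le u})$. Then
$$n\|\operatorname{rk}(x)-x\|_1=\mathbb E\int|F(u)|\,du.$$
Let $F_M(u)$ keep only the terms with $|k-u|\le Ms/2$. We have
$$\mathbb E\int|F-F_M|\le\sum_k\mathbb E(|E_k|-Ms/2)_+\le Cns/M.$$
Expand $\mathbb E\int F_M^2$. The diagonal terms total $O(nMs)$. Each off-diagonal term is $s$ times the mean of a bounded continuous function of $((l-k)/s,E_k/s,E_l/s)$, and vanishes if $|k-l|>Ms$. By (4), these terms total
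$$n\Big(\int_{-Ms/2}^{Ms/2}\big(\Phi(u/\sqrt v)-\mathbf 1_{u\ge0}\big)\,du\Big)^2+o(ns^2)=o(ns^2),$$
because the integrand is odd. The support of $F_M$ has length $O(n)$, so $\mathbb E\int|F_M|=o(ns)$.

Thus $\|\operatorname{rk}(x)-x\|_1=o(s)$. The 4-norm is $O(s)$, so the 2-norm is $o(s)$. This proves the remaining claim. ∎

**Theorem 6.** *In the diffusive regime, local uBorda satisfies*
$$\mathbb E\,d(\hat\pi_0,\pi_0)\sim ns/\sqrt\varpi,\qquad\|\hat\pi_0-\pi_0\|_2\sim s.$$

*Proof.* Apply Lemma 5 with $w_{-j}=\eta(1-\eta)^j$ for $j\ge0$. Then
$$v=2\alpha\sum_{j\ge1}(1-\eta)^{2j}+\frac{3\eta^2}{\theta^2}\sum_{j\ge0}(1-\eta)^{2j}\sim\frac\alpha\eta+\frac{3\eta}{2\theta^2}=s^2.\qquad∎$$

## 4 A LOWER BOUND FOR ALL VOTING RULES

The ranks of different items are strongly dependent, since they must form a permutation. A rule might exploit this to beat the scalar Gaussian model. We exclude that by computing entropies to precision $o(n)$. Put
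$$h(v)=\tfrac12\log(2\varpi ev)-1.$$
This is the Gaussian entropy minus one unit for the permutation constraint.

### 4.1 Two entropy estimates

The first estimate says that mean squared error $v$ allows entropy at most $h(v)$ per item, and that equality forces pairs of ranks to be independent Gaussians.

Let $\pi$ be a random ranking and $Y$ any side information. Let $x\in\mathbb R^n$ and $\kappa:[n]\to[n]$ be functions of $Y$, with $\kappa(i)\ne i$ for all $i$. Let $\gamma_i$ be the law on $\mathbb Z$ proportional to $e^{-(k-x(i))^2/2v}$. Define
$$\mathcal T=\frac1n\sum_i\mathbb E\,d_{TV}\Big(\operatorname{Law}\big(\pi(i)\mid Y,\pi(\kappa(i))\big),\ \gamma_i\Big).$$

**Lemma 7.** *If $v\to\infty$ and $\|x-\pi\|_2^2\le(1+o(1))v$, then, uniformly in $\kappa$,*
$$H(\pi\mid Y)/n\le h(v)-\mathcal T^2/4+o(1).$$

*Proof.* Let $A_i$ be the set on which the conditional law in $\mathcal T$ exceeds $\gamma_i$. It is determined by $Y$ and $\pi(\kappa(i))$. Give the items independent uniform labels $U_i\in[0,1]$, and reveal their ranks in increasing order of label.

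If $\kappa(i)$ precedes $i$, let $Q_i$ be the law proportional to $\gamma_i\exp(\mathcal T\mathbf 1_{A_i})$. Otherwise let $Q_i=\gamma_i$. Predict $\pi(i)$ by $Q_i$ conditioned on the set $V_i$ of ranks not yet used. The chain rule and Gibbs' inequality give
$$H(\pi\mid Y)\le\sum_i\mathbb E\big[-\log Q_i(\pi(i))+\log Q_i(V_i)\big].$$

Condition on $Y,\pi,U_i,U_{\kappa(i)}$. Every rank other than $\pi(i)$ and $\pi(\kappa(i))$ lies in $V_i$ with probability $1-U_i$, and the atoms of $Q_i$ are $O(v^{-1/2})$. By Jensen's inequality,
$$\mathbb E\log Q_i(V_i)\le\int_0^1\log(u+Cv^{-1/2})\,du=-1+o(1).$$

The average over $i$ of $\mathbb E[-\log\gamma_i(\pi(i))]$ is at most $\frac12\log(2\varpi ev)+o(1)$. The tilt is applied with probability $1/2$, independently of $(Y,\pi)$. By Hoeffding's lemma, the logarithm of its normalizing constant is at most $\mathcal T\gamma_i(A_i)+\mathcal T^2/8$. The tilt therefore lowers the average cost by at least $\frac12(\mathcal T^2-\mathcal T^2/8)\ge\mathcal T^2/4$. ∎

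The second estimate says that the drift generates this maximal amount of entropy.

**Lemma 8.** *Let $\tau$ be the hidden ranking after time $v/(2\alpha)$, started from the identity, with $C\le v\le n^2$. Then $H(\tau)\ge n(\frac12\log v-C)$. If $1\ll v\ll n^2$, then $H(\tau)\ge n(h(v)-o(1))$.*

*Proof.* Rescale time so that $\alpha=1/2$. Until the last step, $o(\cdot)$ refers to $v\to\infty$, uniformly in $n\ge\sqrt v$.

The entropy is nondecreasing in time, and at time $v$ it is at most $\sum_iH(\tau(i))\le Cn\log v$. At some time in $[v-v/\log v,\,v]$ its derivative is therefore at most $Cn(\log v)^2/v$. It suffices to prove the bounds at that time, which we rename $v$.

**Shuffling short intervals adds little entropy.** Partition $[n]$ into intervals with lengths between $\ell=\lceil v^{0.3}\rceil$ and $2\ell$. Let $\Gamma$ be the group of permutations preserving each interval. Let $U,U'$ be uniform on $\Gamma$, independent of each other and of $\tau$.

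The interchange process on a graph has the same spectral gap as one particle [7]. On one interval this gap is at least $c\ell^{-2}$. A reversible chain with gap $\gamma$ and uniform stationary law on $N$ states satisfies
$$\operatorname{Ent}(f)\le C\gamma^{-1}(\log N)\,\mathcal E(\sqrt f,\sqrt f),$$
where $\mathcal E$ is its Dirichlet form, and this inequality tensorizes [10]. So it holds with constant $C\ell^3\log\ell$ on each coset $\Gamma\tau$, using only the swaps inside intervals.

For the density $f$ of $\tau$, the time derivative of the entropy is at least $4\mathcal E(\sqrt f,\sqrt f)$. Averaging over cosets gives
$$H(U\tau)-H(\tau)\le C\ell^3\log\ell\cdot n(\log v)^2/v=o(n).$$
Since $\tau^{-1}$ has the law of $\tau$, the same bound holds for $H(\tau U')-H(\tau)$. By data processing,
$$H(U\tau U')-H(\tau U')=I(U;U\tau U')\le I(U;U\tau)=H(U\tau)-H(\tau).$$
Hence $H(\tau)\ge H(U\tau U')-o(n)$.

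**Counting.** For intervals $I,J$, let $N_{IJ}=|\tau(I)\cap J|$ and $\mu_{IJ}=\mathbb EN_{IJ}$. Given $\tau$, the ranking $U\tau U'$ is uniform among all rankings with this table. Thus
$$H(U\tau U')\ge2\sum_I\log|I|!-\sum_{I,J}\mathbb E\log N_{IJ}!.$$
Liggett's correlation inequality [20, Proposition VIII.1.7] gives
$$\mathbb P(\tau(i)\in J,\ \tau(i')\in J)\le\mathbb P(\tau(i)\in J)\,\mathbb P(\tau(i')\in J)\qquad(i\neq i').$$
So each entry satisfies $\mathbb EN^2\le\mu^2+\mu$. Jensen's inequality under the size-biased law yields
$$\mathbb E[N\log N]\le\mu\log(\mu+1)\le\mu\log\mu+\sqrt\mu.$$
Since $\log N!\le N\log N-N+\sqrt N$, we obtain $\mathbb E\log N!\le\mu\log\mu-\mu+2\sqrt\mu$.

Let $\omega_{IJ}=1+\operatorname{dist}(I,J)^2/v$. Then $\sum_J\mu_{IJ}\omega_{IJ}\le C\ell$ by Lemma 1(a), and $\sum_J\omega_{IJ}^{-1}\le C\sqrt v/\ell$. Cauchy–Schwarz gives $\sum_{I,J}\sqrt{\mu_{IJ}}\le Cnv^{1/4}/\ell=o(n)$.

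Using $\log k!\ge k\log k-k$ and then the log-sum inequality, we conclude that
$$H(\tau)\ge-\sum_{I,J}\mu_{IJ}\log\frac{\mu_{IJ}}{|I||J|}-n-o(n)\ge\sum_iH(\tau(i))-n-o(n).$$

**One item.** The reflected walk has atoms at most $C/\sqrt v$, which proves the first claim. If $i$ is at distance $\gg\sqrt v$ from the ends, the local central limit theorem and Fatou's lemma give $H(\tau(i))\ge\frac12\log(2\varpi ev)-o(1)$. When $v\ll n^2$, this covers all but $o(n)$ items. Each remaining item falls short by at most a constant. ∎

### 4.2 The optimal error

**Theorem 9.** *In the diffusive regime,*
$$R^*=(1+o(1))\,\frac{ns}{\sqrt\varpi}=(1+o(1))\,\frac{n(6\alpha)^{1/4}}{\sqrt{\varpi\theta}}.$$

*Proof.* Theorem 6 gives the upper bound. For the lower bound, we first show that
$$H\big(\pi_0\mid(\sigma_t)_{t\le0}\big)\ge n\big(h(s^2)-o(1)\big). \tag{5}$$

Fix $A>0$ and an integer $K$. Put $\delta=A/K$, $u=\lfloor\delta/\eta\rfloor$ and $T=Ku$. Let $\mathcal F$ contain all hidden rankings and votes up to time $0$. Write
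$$S=(\pi_u,\pi_{2u},\dots,\pi_T),\qquad Y=(\sigma_1,\dots,\sigma_T).$$

**Entropy created by the drift.** Since $2\alpha u\sim\delta s^2$, the Markov property and Lemma 8 give
$$H(S\mid\mathcal F)\ge n\big(Kh(\delta s^2)-o(1)\big). \tag{6}$$

**Information supplied by the votes.** Define
$$x_1=\pi_0,\qquad x_{t+1}=(1-\eta_t)x_t+\eta_ty_t,\qquad\eta_t=\eta\tanh(\eta t).$$
The vector $x_t$ is determined by $\mathcal F$ and the votes before time $t$. Lemma 5, shifted to time $t\le T$, applies to it. The corresponding variances satisfy
$$v_1=2\alpha,\qquad v_{t+1}=(1-\eta_t)^2v_t+3\eta_t^2/\theta^2+2\alpha.$$
After division by $s^2$, this is an Euler scheme with step $\eta$ for the equation $P'=1+\tanh^2-2P\tanh$ with $P(0)=0$. Its solution is $P=\tanh$. So $v_t/s^2=\tanh(\eta t)+o(1)$ uniformly for $t\le T$.

Given the past, the information that $\sigma_t$ carries about the hidden path is at most its expected divergence from any law determined by that past. By the chain rule, Lemma 2(e), Lemma 5 and bounded convergence,
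$$\begin{aligned}I(S;Y\mid\mathcal F)&\le\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(MM(\pi_t,\theta)\,\|\,MM(\operatorname{rk}(x_t),\theta)\big)\\&\le\frac{n\theta^2s^2}6\sum_{t=1}^T\tanh(\eta t)+o(n)=\frac n2\log\cosh A+o(n).\end{aligned} \tag{7}$$

**Entropy left in the earlier rankings.** For $1\le k<K$, put $P_k=\tanh(k\delta)$ and estimate $\pi_{ku}$ by
$$\frac{\delta x_{ku}+P_k\pi_{(k+1)u}}{\delta+P_k}.$$
In the Gaussian model, the two ingredients have independent errors with variances asymptotic to $P_ks^2$ and $\delta s^2$. Lemmas 5 and 7 give
$$H(\pi_{ku}\mid\pi_{(k+1)u},\mathcal F,Y)\le n\,h\Big(\frac{\delta P_ks^2}{\delta+P_k}\Big)+o(n). \tag{8}$$

**Entropy left in the present ranking.** Expand $H(S\mid\mathcal F,Y)=H(S\mid\mathcal F)-I(S;Y\mid\mathcal F)$ backwards in time. By (6)–(8),
$$\frac1nH(\pi_T\mid\mathcal F,Y)\ge h(\delta s^2)+\frac12\sum_{k=1}^{K-1}\log(1+\delta\coth k\delta)-\frac12\log\cosh A-o(1).$$
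Since $\tanh\delta\le\delta$, we have
$$1+\delta\coth k\delta\ge\frac{\sinh((k+1)\delta)}{\sinh(k\delta)\cosh\delta}.$$
The sum telescopes, so the entropy per item is at least
$$h(s^2)+\frac12\log\frac{\delta\tanh A}{\sinh\delta\,(\cosh\delta)^{K}}-o(1).$$
The logarithm tends to $0$ as $K\to\infty$ and then $A\to\infty$. Conditioning only on the votes can only increase the entropy. Stationarity now gives (5).

**From entropy to discordant pairs.** Apply Lemma 7 with $v=s^2$, with the votes up to time $0$ as side information, and with $x=\hat\pi_0$, the output of local uBorda. By Theorem 6 and (5), $\mathcal T=o(1)$ uniformly in $\kappa$.

Fix $M$. For $1\le j\le Ms$, let $\kappa(i)$ be the item whose estimated rank is $\hat\pi_0(i)+j$ modulo $n$. This map is a bijection. By convexity, the posterior law of $\pi_0(i)$ is within $\mathcal T$ of $\gamma_i$ on average. Hence the posterior law of $(\pi_0(i),\pi_0(\kappa(i)))$ is within $2\mathcal T$ of $\gamma_i\otimes\gamma_{\kappa(i)}$ on average.

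Consider the $n-j$ items for which the addition does not wrap around. Under the product law, each of the two strict orders has probability at least $\Phi(-j/(\sqrt2s))-o(1)$. Whichever order a rule reports, it errs with at least this posterior probability, less the total variation distance. The pairs are distinct as $i$ and $j$ vary. Therefore
$$R^*\ge n\sum_{1\le j\le Ms}\Phi\big(-j/(\sqrt2s)\big)-o(ns).$$
Letting $M\to\infty$ completes the proof. ∎

## 5 THE EFFICIENCY OF UNBALANCED BORDA

### 5.1 Optimal value for $\rho$

Because uBorda averages raw ranks, its error depends on their distribution. We use Starr's theorem ([24], in the form of [22, Proposition 2.1]). If $n\to\infty$ and $\theta n\to\beta<\infty$, the empirical measure of the points $(k/n,X_k/n)$ converges in probability to the law on $[0,1]^2$ with density
$$u_\beta(x,y)=\frac{(\beta/2)\sinh(\beta/2)}{\big(e^{\beta/4}\cosh\frac{\beta(x-y)}2-e^{-\beta/4}\cosh\frac{\beta(x+y-1)}2\big)^2},\qquad u_0=1.$$

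**Lemma 10.** *Let $b\to\infty$ and $0<|k-l|=o(b)$. Every subsequential limit of $\big((X_k-k)/b,\,(X_l-k)/b\big)$ consists of two independent copies $Z,Z'$ of a variable with a log-concave density, and all moments converge. The variable $Z$ is uniform if $\theta n\to0$. It is standard logistic if $\theta k\to\infty$ and $\theta(n-k)\to\infty$.*

*Proof.* Lemma 2(d) gives tightness and convergence of moments.

Suppose first that $\theta n\to\beta<\infty$ and $k/n\to x$. Draw $k',l'$ independently and uniformly among the indices within $\epsilon n$ of $k$. By Lemma 2(a), the laws of $(X_k,X_l)$ and $(X_{k'},X_{l'})$ differ by $O(\epsilon)+o(1)$ in total variation. Apply Starr's theorem and let $\epsilon\to0$. This shows that $(X_k,X_l)/n$ converges to two independent samples from $u_\beta(x,\cdot)$. That density is proportional to $(pe^{\beta y/2}+qe^{-\beta y/2})^{-2}$ with $p,q\ge0$, so it is log-concave.

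Now suppose $\theta n\to\infty$. Restrict the vote to the items within $M/\theta$ of $k$. The relative order of an interval of items is again Mallows with concentration $\theta$ [6], so the first case applies to it. The restriction changes the displacement of $k$ or $l$ by at most the number of deleted items inverted with it. By Lemma 2(b), this number has mean at most $Ce^{-cM}/\theta$.

Let $M\to\infty$. Independence and log-concavity pass to weak limits, and Lemma 2(c) rules out a point mass. If $\theta k$ and $\theta(n-k)$ both diverge, the window is symmetric. Then $x=1/2$, and the rescaled density is proportional to $\cosh^{-2}(z/2)$ on $[-M,M]$. Its limit is logistic. ∎

Define the *inefficiency* at rank $k<n$ by $e_k=\theta^2\operatorname{Var}(X_k)/(3\Delta_k^2)$.

**Theorem 11.** *In the diffusive regime, let $R(\rho)=\mathbb E\,d(\operatorname{rk}(B_0),\pi_0)$. If $(1-\rho)/\eta\to a\in(0,\infty)$, then*
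$$\frac{R(\rho)}{R^*}=\frac1n\sum_{k<n}\sqrt{\frac{a^{-1}+ae_k}2}+o(1). \tag{9}$$
*If $(1-\rho)/\eta$ tends to $0$ or $\infty$, then $R(\rho)/R^*\to\infty$. Consequently:*

1. *$\inf_\rho R(\rho)\le\big((4/3)^{1/4}+o(1)\big)R^*$.*
2. *If $\theta n\to0$, the optimal choice is $1-\rho\sim\theta\sqrt{6\alpha}/3$, and it gives $R(\rho)\sim R^*$.*
3. *If $\theta n\to\infty$, the optimal choice is $1-\rho\sim\theta\sqrt{6\alpha}/\varpi$, and it gives $R(\rho)\sim\sqrt{\varpi/3}\,R^*$.*

*Proof.* Fix $M$, and consider two items whose current ranks $k<l\le k+Ms$ are interior.

**Formula (9).** Lemma 2(b,c) gives
$$\frac{m(k')-m(k)}{\Delta_k}=k'-k+O\big((k'-k)^2/b\big),$$
and $s^2/b=o(s)$. Divide (3) by $\Delta_k$. By Lemma 1, the drift terms of the two items are asymptotically independent Gaussians of variance $s^2/(2a)$.

Given the path, the noise terms are sums over independent votes. Whenever the two hidden ranks are within $o(b)$ of $k$, Lemma 10 shows that their ranks in the vote have covariance matrix $\operatorname{Var}(X_k)\,\mathrm{Id}+o(b^2)$. Other times carry negligible weight by Lemma 1(a). Lyapunov's theorem makes the two noise terms asymptotically independent Gaussians, independent of the path, with variance
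$$\frac{a\eta\operatorname{Var}(X_k)}{2\Delta_k^2}=\frac{ae_ks^2}2.$$
The pair is therefore misordered with probability
$$\Phi\Big(-\frac{l-k}{s\sqrt{a^{-1}+ae_k}}\Big)+o(1).$$
This holds along every sequence of such pairs, hence uniformly. Pairs at distance above $Ms$ contribute $O(ns/M)$, by (1) and Lemma 3. Summing and using Theorem 9 gives (9).

**Extreme values of $\lambda=1-\rho$.** First, $\operatorname{Var}(X_p-X_q)\ge cb^2$ for all $p\ne q$. Indeed, one of the indices, say $p$, has a neighbor $p'\neq q$. Condition on the set $\{X_p,X_{p'}\}$ and on all other entries. Both assignments have probability at least $1/(1+e)$, so the conditional variance is at least $c(X_p-X_{p'})^2$. Now use Lemma 2(c).

Let $D_J$ be the difference between the scores of our two items in $B_{-J}$. Given the path, $D_J$ has variance of order $\lambda b^2$ and fourth central moment $O(\lambda^2b^4)$. By the Paley–Zygmund inequality, it deviates from its conditional mean by $cb\sqrt\lambda$ in each direction with probability at least $c$.

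If $\lambda\gg\eta$, the conditional mean of $D_0$ is $O_P(\theta bs)=o_P(b\sqrt\lambda)$. So the pair is misordered with probability at least $c-o(1)$.

If $\lambda\ll\eta$, generate the path backwards from $\pi_0$, using clocks of rate $2\alpha$ and a fair coin at each ring to decide whether to swap. Let $-t_*$ be the latest ring between our two items, and put $J=\lceil t_*\rceil$. By Lemma 1(b) the two items cross within time $O_P(1/\eta)$, so $J=O_P(1/\eta)$ and $\rho^J\to1$ in probability.

Flipping the coin at time $-t_*$ and exchanging the two items in all earlier votes preserves the law. Thus $D_J$ is symmetric, and $|D_J|\ge cb\sqrt\lambda$ with probability at least $c$. The $J$ latest votes contribute
$$O_P\big(\lambda\theta bs/\eta+\lambda b/\sqrt\eta\big)=o_P(b\sqrt\lambda)$$
to $D_0$. Again the pair is misordered with probability at least $c-o(1)$.

In both cases $c$ does not depend on $M$. Hence $R(\rho)\ge cMns$ eventually, for every $M$.

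**Values of $e_k$.** By Lemmas 2(c) and 10, every subsequential limit of $e_k$ has the form
$$\frac{4\operatorname{Var}Z}{3(\mathbb E|Z-Z'|)^2}.$$
The variable $W=|Z-Z'|$ has a log-concave density on $[0,\infty)$, so $\mathbb EW^2\le2(\mathbb EW)^2$ [18]. The limit is therefore at most $4/3$, and $a=\sqrt3/2$ proves the first claim.

The limit equals $1$ for uniform $Z$. For logistic $Z$ we have $\operatorname{Var}Z=\varpi^2/3$ and $\mathbb EW=2$, so it equals $\varpi^2/9$. When $\theta n\to\infty$, this case covers all but $o(n)$ ranks. Minimizing (9) gives $a=1$ and $a=3/\varpi$, respectively. ∎

### 5.2 Arbitrary speeds of drift

**Theorem 12.** *For all $n\ge2$, $0<\theta\le1$ and $\alpha>0$, with universal implied constants,*
$$R^*\asymp\inf_\rho R(\rho)\asymp\begin{cases}ns^4\log(e/s),&s\le1,\\ n\min\{s,b\},&s\ge1.\end{cases}$$

*Proof.* **Upper bounds.** For $s\ge b$, take $\rho=0$ and use Lemma 2(d) and (1). For $1\le s\le b$, use Lemma 3 and (1).

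For $s\le1$, take $\lambda=c_0\theta^2/\log(e/s)$ with $c_0$ small. Let $q_k=|B_0(\pi_0^{-1}(k))-m(k)|/\min_j\Delta_j$. A misordered pair has $q_k+q_l\ge|k-l|$, so
$$d(\operatorname{rk}(B_0),\pi_0)\le4\sum_kq_k\mathbf 1_{q_k\ge1/2}.$$
By (3), $q_k\le q'_k+q''_k$, where $q'_k$ and $q''_k$ are the absolute drift and noise terms. Each summand is at most $2q'_k+2q''_k\mathbf 1_{q''_k\ge1/4}$.

Lemma 1(a) gives $\mathbb Eq'_k\le C\alpha/\lambda\le Cs^4\log(e/s)$. Lemma 2(d) and Bernstein's inequality give $\mathbb P(q''_k\ge u)\le2e^{-cu\theta^2/\lambda}$ for $u\ge1/4$. For small $c_0$, the noise thus contributes $O(s^4)$ per item.

**Lower bound from single swaps.** We isolate one pair, as in [2]. Fix $k$ and a window $(-W,0]$. Reveal the history before the window and all clocks except the $k$-th. With probability at least $e^{-2\alpha W}$, the neighboring clocks are silent in the window. On that event the same two items hold ranks $k$ and $k+1$ throughout.

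Let $Q_0$ and $Q_1$ be the laws of the votes when clock $k$ rings zero times and once. By Lemma 2(e) and convexity, $\mathrm{KL}(Q_1\|Q_0)\le(W+1)\theta^2/2$. Suppose a rule reports the swapped order with $Q_1$-probability at least $1/2$. By data processing, it then does so with $Q_0$-probability at least $\frac14e^{-(W+1)\theta^2}$. Summing over $k$,
$$R^*\ge(n-1)\,e^{-3\alpha W}\min\Big\{\frac{\alpha W}2,\ \frac{e^{-(W+1)\theta^2}}4\Big\}.$$
For $s\le1$, the choice $W=\theta^{-2}\log(e/s)$ gives the claim. For $s\ge1$, the choice $W=1/\alpha$ gives $R^*\ge cn$. This suffices when $w=\min\{s,b\}$ is bounded.

**Lower bound from entropy.** Let $w$ be large, put $W=w^2/(2\alpha)$, and reveal the history up to time $-W$. By Lemma 8, $\pi_0$ has conditional entropy at least $n(\log w-C)$. Compare each later vote with $MM(\pi_{-W},\theta)$. By Lemmas 1(a) and 2(e), these votes carry information at most $C(W+1)n\theta^2w^2\le Cn$. Hence
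$$H\big(\pi_0\mid(\sigma_t)_{t\le0}\big)\ge n(\log w-C).$$
The inversion table of $\pi_0$ relative to any estimate consists of $n$ nonnegative integers whose sum is the Kendall error. The same entropy is therefore at most $n\log\big(e(1+R^*/n)\big)$. This gives $R^*\ge cnw$. ∎

## 6 CONCLUSIONS

In the diffusive regime, tracking a Mallows consensus is exactly as hard, to leading order, as tracking $n$ independent Brownian motions from measurements of variance $3/\theta^2$. Two rounds of Borda counting reach this limit with linear memory, and a single round comes within 7.5% of it. At every other speed of drift, a single round is optimal up to a constant factor.

Outside the diffusive regime we have determined only the order of the error. Our rules also take $\alpha$ and $\theta$ as inputs, and we have not analyzed their estimation. Finally, Lemmas 7 and 8 do not involve the noise model. They may therefore give exact errors for other ranking distributions, once an efficient local score is known for them.

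## References

[1] M. Alimi, H. Mehrabiun, A. Zarei. Efficient dynamic rank aggregation. arXiv:2509.02885, 2025.

[2] F. Alpay, L. Sarıoğlu. Comparison patrols on drifting orders. arXiv:2606.15022, 2026.

[3] A. Anagnostopoulos, R. Kumar, M. Mahdian, E. Upfal. Sorting and selection on dynamic data. *Theoret. Comput. Sci.*, 2011.

[4] D. Asfaw, V. Vitelli, Ø. Sørensen, E. Arjas, A. Frigessi. Time-varying rankings with the Bayesian Mallows model. *Stat*, 2017.

[5] J. J. Besa, W. Devanny, D. Eppstein, M. Goodrich, T. Johnson. Optimally sorting evolving data. *ICALP*, 2018.

[6] N. Bhatnagar, R. Peled. Lengths of monotone subsequences in a Mallows permutation. *Probab. Theory Related Fields*, 2015.

[7] P. Caputo, T. Liggett, T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 2010.

[8] C. Defant. Cutoff for the adjacent transposition shuffle on a cycle. arXiv:2609.40076, 2026.

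[9] P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 1977.

[10] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[11] T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[12] Z. Fan, T. Wee, K. Yang. Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.

[13] G. Giakkoupis, M. Kiwi, D. Los. Naively sorting evolving data is optimal and robust. *FOCS*, 2024.

[14] M. Guo, G. Papanicolaou, S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.

[15] E. Irurozki, A. Pérez, J. Lobo, J. Del Ser. Rank aggregation for non-stationary data streams. arXiv:1910.08795, 2019.

[16] R. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Eng.*, 1960.

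[17] E. Karlé, H. Tyagi. Dynamic ranking with the BTL model: a nearest neighbor based rank centrality method. *J. Mach. Learn. Res.*, 2023.

[18] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 1961.

[19] R. Khasminskii, O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.*, 1996.

[20] T. Liggett. *Interacting Particle Systems*. Springer, 1985.

[21] C. Mallows. Non-null ranking models I. *Biometrika*, 1957.

[22] C. Mueller, S. Starr. The length of the longest increasing subsequence of a random Mallows permutation. arXiv:1102.3402, 2011.

[23] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory A*, 1997.

[24] S. Starr. Thermodynamic limit for the Mallows model on $S_n$. *J. Math. Phys.*, 2009.
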